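\documentclass[sigconf,nonacm]{acmart}
\usepackage{framed}
\def\W{\mathcal{W}}

\begin{document}
\setcopyright{none}
\title{A Short Proof of Incentive Security for Proof-of-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Proof-of-Learning (PoL) lets blockchain miners earn their rewards by training machine learning models. In the mechanisms of Zhao et al., training is split into $T$ stages and $\alpha$ random stages are replayed. Their main theorem states that, for a sufficient reward and $\alpha$ of order $\log T$, a rational prover facing honest verifiers trains every stage, even though she has no stake to lose and may win the mining race more often by cheating. Their proof divides the prover's strategies into three ranges and studies the derivatives of several auxiliary functions.

In this paper, we prove that theorem without case analysis and without differentiating the utility. We write the usual bound on the passing probability as a square, obtain two one-line inequalities for its square root, and multiply them. The argument also shows that the logarithmic condition is redundant. In the same model, where the race has hazard rate at most $\lambda$ and each replayed dishonest stage is caught independently with probability at least $\kappa$, and under the same reward condition, any $\alpha\ge 2(\lambda+1)/\kappa$ suffices.
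\end{abstract}

\keywords{blockchain, mechanism design, proof-of-learning, incentive security, convexity}

\maketitle

\section{Introduction}
\label{sec:intro}

A blockchain such as Bitcoin \cite{nakamoto} allocates blocks by Proof-of-Work, and the computation spent on its puzzles has no other use. Proof-of-Useful-Work (PoUW) \cite{ball} replaces the puzzles by tasks that someone wants solved, and Proof-of-Learning (PoL) takes these tasks to be training runs. The obstacle is verification: replaying a whole run doubles its cost, while the cheaper test of Jia et al.\ \cite{jia} can be spoofed \cite{zhang,fang}.

Zhao et al.\ \cite{zhao} respond with \emph{incentive security}, which asks only that cheating be unprofitable. Their prover commits to $T$ stages of training, of which $\alpha$ are replayed at random. Skipping stages has three effects on her utility:
\begin{enumerate}
\item \textbf{Cost}: she pays for less computation.
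\item \textbf{Competition}: she finishes earlier and is more likely to beat her rivals.
\item \textbf{Detection}: she is more likely to be rejected.
\end{enumerate}
The Main Theorem of \cite[Section~6]{zhao} gives conditions under which the third effect outweighs the other two, even when rejection carries no penalty.

Without competition, the standard upper bound on the utility is convex in the amount of honest work, and one only has to compare its two endpoints. Competition multiplies the reward by a winning probability of which little is known, and convexity is lost. The proof in \cite{zhao} therefore examines the shape of the utility on three separate ranges. We show that an endpoint comparison is still available, in the following form.

\begin{framed}
\begin{center}
\textbf{\emph{Partial Work, Proportional Utility}}
\end{center}
With enough replayed stages, training a fraction $\rho$ of the task earns at most $\rho$ times the honest utility, plus $(1-\rho)^2$ times the bound on what can be earned with no training at all.
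\end{framed}

We work in the model of \cite{zhao}: verifiers are honest, the race has hazard rate at most $\lambda$, and replayed dishonest stages are caught independently with probability at least $\kappa$. Our contributions consist of:
\begin{enumerate}
\item A short, self-contained proof of the inequality above for $\alpha\ge 2(\lambda+1)/\kappa$. Incentive security follows at once under the reward condition of \cite{zhao}. (Theorem~\ref{thm:main})
\item The Main Theorem of \cite{zhao}, with its original constants, as a special case. Its hypothesis $\alpha\ge\frac{2}{\kappa}\ln\frac{T}{\beta}$, where $\beta$ is the ratio of cost to reward, is never used. (Corollary~\ref{cor:original})
\end{enumerate}
Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:analysis} states the results. The complete proofs are in Appendix~\ref{app:proofs}.

\section{Background and Related Work}

\subsection{Incentive-Secure PoL in Literature}

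The model, the mechanisms and the theorem that we reprove are due to Zhao et al.\ \cite{zhao}, whose proof is the only earlier one we know. It begins with a bound on the probability of passing verification, and then treats $\rho=0$, $\rho\in[\frac1T,\frac12]$ and $\rho\in(\frac12,1)$ in turn. The middle range uses the logarithmic hypothesis. For the last range, it differentiates a majorant of the utility, integrates a lower bound on the derivative to get a second majorant, and compares two auxiliary polynomials to handle a possible stationary point. We keep the opening bound, together with the marking argument that proves it, and replace everything after it. Table~\ref{table:comparison} compares the two proofs.

Cao et al.\ \cite{cao} build a blockchain on the same verification scheme and derive a sufficient condition for honest training from the same passing bound. Their provers lock deposits and are assigned different tasks, so their setting does not have the race studied here.

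\begin{table}[tb]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
 & Zhao et al.\ \cite{zhao} & This paper \\ \hline
Ranges of $\rho$ & three, with subcases & one \\ \hline
Method & stationary points & difference of squares \\ \hline
Lower bound on $\alpha\kappa$ & $2\max\{\frac{\lambda}{\beta}+1,\ln\frac{T}{\beta}\}$ & $2(\lambda+1)$ \\ \hline
Reward condition & Eq.~\eqref{eqn:reward} & Eq.~\eqref{eqn:reward} \\ \hline
\end{tabular}
\caption{Two proofs of incentive security without penalty. Here $\beta<1$.}
\label{table:comparison}
\end{table}

\subsection{Spot Checks and Rational Provers}

Deterring a paid worker by occasional checks is an older idea; see Golle and Mironov \cite{golle} and Belenkiy et al.\ \cite{belenkiy}. A passing probability of the form $(1-\kappa+\kappa\rho)^\alpha$ already appears in the commitment-based sampling of Du et al.\ \cite{du}. Comparing a cheater's share of the honest reward with her share of the honest cost is the approach of Campanelli and Gennaro \cite{campanelli} to sequentially composable rational proofs, and our inequality is a comparison of this kind. The step we add is the square-root argument, which makes the comparison work in the presence of a race. No result of these papers is needed in the proofs.

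\section{Preliminaries}
\label{sec:prelim}

This section recalls the parts of the model of \cite{zhao} on which the prover's incentives depend.

\subsection{Modeling of Verification}
\label{subsec:verification}

A task has $T\ge2$ stages of equal cost. The prover trains a fraction $\rho\in\{0,\frac1T,\dots,1\}$ of them honestly and commits to all checkpoints. Afterwards, $\alpha\le T$ stages are drawn uniformly without replacement and replayed by honest verifiers.

An honest stage always passes. A replayed dishonest stage is caught with probability at least $\kappa\in(0,1]$, independently of the other stages.\footnote{Independence is part of the model of \cite{zhao}, where it is stated in the proof of the Main Theorem.} Thus a sample containing $j$ dishonest stages passes with probability at most $(1-\kappa)^j$, where $0^0=1$. We write $Q(\rho)$ for the largest passing probability among strategies with honest fraction $\rho$, so $Q(1)=1$.

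Both mechanisms of \cite{zhao} fit this description. In the \emph{basic} mechanism a replay exposes every dishonest stage, so $\kappa=1$. In the \emph{full} mechanism the prover can pass off a dishonest stage as one of two kinds of ``flag''. Each of five verifiers then confirms her claim according to a fresh fair coin, and she needs three confirmations, so $\kappa=\frac12$.

\subsection{Modeling of Prover's Incentive}
\label{subsec:incentive}

The whole task costs $M>0$, dishonest stages are free, and the reward is $R>0$. We put $\beta=M/R$. A prover who trains a fraction $\rho$ finishes before her rivals with probability $P(\rho)$. Here $P:[0,1]\to(0,1]$ is differentiable, $P(0)=1$, and the hazard rate is at most $\lambda\ge0$:
\begin{equation}\label{eqn:hazard}
-\lambda\le \frac{P'(y)}{P(y)}\le 0\qquad\text{for all } y\in[0,1].
\end{equation}
By the mean value theorem for $\ln P$, the function $P$ is non-increasing and
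\begin{equation}\label{eqn:race}
\frac{P(1)}{P(\rho)}\ge e^{-\lambda(1-\rho)}.
\end{equation}

The prover stops as soon as a rival finishes, so she is still paying for computation at progress $y<\rho$ with probability $P(y)$. She collects $R$ if she finishes first and passes verification. With no penalty for rejection, her expected utility is
\begin{equation}\label{eqn:utility}
u(\rho)=R\,P(\rho)Q(\rho)-M\int_0^\rho P(y)\,dy .
\end{equation}

\begin{definition}[\cite{zhao}]
A mechanism is \emph{individually rational} (IR) if $u(1)>0$, and \emph{basic incentive-secure} (BIS) if $u(\rho)<u(1)$ for every $\rho<1$. It is \emph{$0$-IR-BIS} if both hold, the $0$ referring to the absence of a penalty.
\end{definition}

\section{Theoretical Incentive Security Analysis}
\label{sec:analysis}

\subsection{Prover's Incentive Security}

The two terms of Eq.~\eqref{eqn:utility} can be compared with their honest values separately:
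\begin{itemize}
\item The prover pays at least a fraction $\rho$ of the honest expected cost, since the early stages are the ones she is most likely to reach.
\item She receives at most a fraction $\rho$ of the honest expected reward, up to the chance of passing by luck. To see this, we split the passing bound into two equal factors. One is convex and supplies the fraction $\rho$; the other decays exponentially in $1-\rho$ and cancels her advantage in the race.
\end{itemize}
Formally, we have:

\begin{theorem}[Main Theorem]\label{thm:main}
In the model of Section~\ref{sec:prelim}, suppose that
\begin{equation}\label{eqn:alpha}
\alpha\ge\frac{2(\lambda+1)}{\kappa}.
\end{equation}
Then for every honest fraction $\rho$,
\begin{equation}\label{eqn:key}
u(\rho)\le \rho\,u(1)+(1-\rho)^2(1-\kappa)^\alpha R .
\end{equation}
Moreover, $P(1)>(1-\kappa)^\alpha$, and the mechanism is $0$-IR-BIS whenever
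\begin{equation}\label{eqn:reward}
R>R_\alpha:=\frac{M\int_0^1P(y)\,dy}{P(1)-(1-\kappa)^\alpha}.
\end{equation}
\end{theorem}

The proof is deferred to Appendix~\ref{app:main}. The theorem of Zhao et al.\ is the following special case.

\begin{corollary}[Main Theorem of \cite{zhao}]\label{cor:original}
In the model of Section~\ref{sec:prelim}, suppose that Eq.~\eqref{eqn:reward} holds, its denominator being positive, and that
\begin{equation}\label{eqn:original}
\alpha\ge\max\left\{\frac{2(\lambda+\beta)}{\beta\kappa},\ \frac{2\ln(T/\beta)}{\kappa}\right\}.
\end{equation}
Then the mechanism is $0$-IR-BIS. Furthermore, IR alone is equivalent to $R>R_\infty:=\frac{M}{P(1)}\int_0^1P(y)\,dy$, and $R_\alpha$ converges to this threshold exponentially fast in $\alpha$:
\begin{equation}\label{eqn:convergence}
1\le \frac{R_\alpha}{R_\infty}\le 1+2e^{\lambda-\alpha\kappa}.
\end{equation}
\end{corollary}

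The proof is deferred to Appendix~\ref{app:original}. Positivity of the denominator is implicit in \cite{zhao}, whose proof starts by inferring $u(1)>0$ from Eq.~\eqref{eqn:reward}, and the statement needs it.\footnote{Take $P(y)=e^{-10y}$, $\lambda=\beta=10$, $\kappa=\frac12$ and $\alpha=T=8$. Then Eq.~\eqref{eqn:original} holds and $R_\alpha<0$, but $u(1)<0$.} In Theorem~\ref{thm:main} it is a conclusion.

\subsection{Consequences for Verification Overhead}

Eq.~\eqref{eqn:alpha} does not involve $T$. Fix $\lambda$ and $\kappa$, and consider a task of $E$ epochs, with a fixed number of epochs per stage and a model of size $|\W|$. If the reward satisfies Eq.~\eqref{eqn:reward}, a constant number of replayed stages makes honest training optimal without any stake from the prover. The relative computational overhead is then $O(1/E)$ and the communication is $O(E+|\W|)$. In \cite{zhao}, these rates are obtained with a stake comparable to the reward, and the rates without a stake are $O(\frac{\log E}{E})$ and $O(E+|\W|\log E)$.

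For example, take $T=1000$, $\beta=\kappa=\frac12$ and no competition. Eq.~\eqref{eqn:original} asks for $\alpha\ge31$. Theorem~\ref{thm:main} applies with $\alpha=4$, because $R=2M>\frac{16}{15}M=R_4$.

\section{Discussion}

In this paper, we reduced the prover-side guarantee of \cite{zhao} to the single inequality~\eqref{eqn:key}. Neither hypothesis of Theorem~\ref{thm:main} can be weakened much in the general model. To see this, let every replayed dishonest stage be caught with probability exactly $\kappa$. Then $u(0)=(1-\kappa)^\alpha R$, so Eq.~\eqref{eqn:reward} is just $u(0)<u(1)$ and is necessary. If also $P(y)=e^{-\lambda y}$, skipping one stage lowers the cost and multiplies the expected reward by $e^{\lambda/T}(1-\alpha\kappa/T)$. Hence BIS requires $\alpha\kappa>T(1-e^{-\lambda/T})$, which tends to $\lambda$ as $T\to\infty$. We have not determined the best constant in Eq.~\eqref{eqn:alpha}.

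Like the theorem it reproves, our result concerns a prover whose utility is Eq.~\eqref{eqn:utility}. With $\alpha$ constant and $T$ large, a prover who corrupts a few stages for an outside benefit will usually pass. The incentives of verifiers are a separate question, treated in \cite{zhao} and not revisited here.

\appendix

\section{Omitted Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Write $x=1-\rho$, and let $s(y)=(1-\kappa+\kappa y)^{\alpha/2}$ for $y\in[0,1]$.

\textbf{Passing probability.}
As in \cite{zhao}, mark each of the $\alpha$ draws independently with probability $\kappa$. Given a sample with $j$ dishonest stages, none of them is marked with probability $(1-\kappa)^j$. So the prover passes with at most the probability that all marked draws are honest. Given that $h$ draws are marked, this probability is $\binom{\rho T}{h}/\binom{T}{h}\le\rho^h$. Averaging over the binomial variable $h$ gives
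\[
Q(\rho)\le(1-\kappa+\kappa\rho)^\alpha=s(\rho)^2 .
\]

\textbf{Expected reward.}
The function $s$ is non-negative and non-decreasing, with $s(1)=1$. It is convex because $\alpha\ge2$. Therefore
\begin{align*}
0\le s(\rho)-x\,s(0)&\le\rho,\\
0\le s(\rho)+x\,s(0)&\le(1+x)(1-\kappa x)^{\alpha/2}\le e^{-\lambda x}\le\frac{P(1)}{P(\rho)} .
\end{align*}
The first line is convexity. The second uses $1+t\le e^t$ on both factors, then $\alpha\kappa/2\ge\lambda+1$, then Eq.~\eqref{eqn:race}. Multiplying the two lines, we get $s(\rho)^2-x^2s(0)^2\le\rho P(1)/P(\rho)$. Since $P(\rho)\le1$,
\begin{equation}\label{eqn:gain}
P(\rho)Q(\rho)\le\rho P(1)+x^2(1-\kappa)^\alpha .
\end{equation}

\textbf{Expected cost.}
Since $P$ is non-increasing,
\begin{equation}\label{eqn:cost}
\int_0^\rho P(y)\,dy=\rho\int_0^1P(\rho y)\,dy\ge\rho\int_0^1P(y)\,dy .
\end{equation}

\textbf{Conclusion.}
Substituting Eqs.~\eqref{eqn:gain} and \eqref{eqn:cost} into Eq.~\eqref{eqn:utility} yields Eq.~\eqref{eqn:key}. Next, Eq.~\eqref{eqn:race} at $\rho=0$ and Eq.~\eqref{eqn:alpha} give
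\begin{equation}\label{eqn:delta}
\delta:=\frac{(1-\kappa)^\alpha}{P(1)}\le e^{\lambda-\alpha\kappa}\le e^{-2},
\end{equation}
so the denominator in Eq.~\eqref{eqn:reward} is positive. That condition therefore says exactly that $u(1)>(1-\kappa)^\alpha R$. In particular $u(1)>0$, and for $\rho<1$, Eq.~\eqref{eqn:key} gives
\[
u(\rho)<\rho\,u(1)+x^2u(1)\le u(1). \tag*{$\square$}
\]

\subsection{Proof of Corollary~\ref{cor:original}}
\label{app:original}

By Eq.~\eqref{eqn:utility}, $u(1)>0$ is equivalent to $R>R_\infty$. As the denominator of $R_\alpha$ is positive and $P$ is non-increasing, we have $R>R_\alpha\ge R_\infty\ge M$, so $\beta<1$. The first term of Eq.~\eqref{eqn:original} then gives $\alpha\kappa\ge2(\lambda/\beta+1)\ge2(\lambda+1)$, and Theorem~\ref{thm:main} applies. Finally, $R_\alpha/R_\infty=1/(1-\delta)$, which lies in $[1,1+2\delta]$ because $0\le\delta\le\frac12$. With Eq.~\eqref{eqn:delta}, this proves Eq.~\eqref{eqn:convergence}. \hfill$\square$

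\end{document}
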